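# A Short Convergence Proof of Accelerated Proximal Gradient Methods for Nonconvex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin showed that the accelerated proximal gradient (APG) method, safeguarded by an ordinary proximal gradient step, accumulates only at critical points of a nonconvex and nonsmooth objective. The proofs we know at this level of generality establish sufficient descent, deduce that a residual vanishes, and then use the closedness of a subdifferential or of the proximal mapping. In this paper we remove all three steps. We compare the value at the next iterate with the value at an arbitrary fixed point and take one limit, adapting an argument from majorization-minimization. The proof takes a few lines and uses only Taylor's bound and lower semicontinuity. It gives a global quadratic lower bound at each accumulation point and also covers the stepsize $1/L$, where the residual need not vanish. The same inequality handles nonmonotone APG with a single limit argument. For completeness, we also prove the convergence rates in the convex and Kurdyka-Łojasiewicz cases.

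## 1 Introduction

Many models in sparse and low rank learning combine a smooth loss with a penalty or constraint that is neither convex nor continuous, such as the $l_0$-norm or a bound on the rank. They take the form

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$

where $\nabla f$ is $L$-Lipschitz and $g$ is only lower semicontinuous (lsc).

For convex $f$ and $g$, the APG methods of Beck and Teboulle [1, 2] reduce the objective error at the rate $O(1/k^2)$. Li and Lin [3] carried these methods over to problem (1) by adding a *monitor*, a proximal gradient (PG) step $v_{k+1}$ from the current point $x_k$. Their main theorem [3, Theorem 1] states that the iterates are bounded and that all their accumulation points are critical. The proof derives sufficient descent, sums it to obtain $v_{k+1}-x_k\to0$, and constructs a small subgradient at $v_{k+1}$. It then shows that $g(v_{k+1})$ has the right limit along a subsequence and applies the closedness of the limiting subdifferential.

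Later analyses keep the vanishing residual. Nakayama and Gotoh [4] combine it with the closedness of the proximal mapping to obtain directional stationarity, under additional regularity. The shortest proof we know for general lsc $g$ is that of Pauwels [5, Lemma 3 and Theorem 4], which uses the same two ingredients. It is written for PG and adapts readily to the monitor. Kume and Yamada [6] treat locally Lipschitz gradients through a residual-type stationarity measure.

A different route appears in majorization-minimization. Razaviyayn, Hong and Luo [7, Theorem 1] fix a comparison point and pass to the limit in the inequality that defines the minimizer of a surrogate. They assume a convex feasible set, a jointly continuous surrogate and directional derivatives, so their theorem does not cover problem (1). Table 1 compares these arguments.

Table 1: Ingredients of proofs that accumulation points are stationary.

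| Proof | General lsc $g$ | Uses sufficient descent | Uses residual $\to0$ | Passage to the limit |
|---|---|---|---|---|
| Li and Lin [3] | Yes | Yes | Yes | convergence of $g$-values, closedness of $\partial F$ |
| Nakayama and Gotoh [4] | No | Yes | Yes | closedness of the proximal mapping |
| Pauwels [5] | Yes | Yes | Yes | closedness of the proximal mapping |
| Razaviyayn et al. [7] | No | No | No | joint continuity of the surrogate |
| This paper, Theorem 1 | Yes | No | No | lower semicontinuity of $F$ |

The work in [3] comes from locating the monitor. The optimality condition holds at $v_{k+1}$ and has to be transported to a limit of $\{x_k\}$, although $g$ may jump. We use only the *value* of the monitor, which gives

$$F(x_{k+1})\le F(u)+M\|u-x_k\|^2\quad\text{for all }u,\tag{2}$$

with a constant $M$. For fixed $u$, the right side is continuous in $x_k$ however irregular $g$ is. The left side is monotone in $k$, so its limit does not depend on where $x_{k+1}$ lies.

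The idea of fixing $u$ is taken from [7]. Inequality (2) is a consequence of standard bounds on a PG step, see Themelis, Stella and Patrinos [8, Proposition 4.3]. The quadratic lower bound that results was obtained for PG in [5] by the longer route. Our contributions are the following.

1. We observe that (2) alone proves the main theorem of [3], with no added assumption. The proof needs no sufficient descent, residual estimate, closedness property or subdifferential calculus. It applies to all stepsizes up to and including $1/L$, and this range is sharp.

2. We prove the theorem of [3] on nonmonotone APG from the same bound on a PG step. A residual estimate remains here, but one limit replaces the three cases and the subgradient arguments of [3].

Theorems are numbered as in [3]. The rate results, Theorems 2 and 3, follow established methods and are included to make the treatment complete.

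## 2 Preliminaries

### 2.1 Basic Assumptions

Our standing assumptions are those of [3]. The function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and $g:\mathbb R^n\to(-\infty,+\infty]$ is proper and lsc. The sum $F$ is coercive, that is, bounded below with bounded sublevel sets. Integrating $\nabla f$ along a segment gives Taylor's bound

$$|f(u)-f(w)-\langle\nabla f(w),u-w\rangle|\le\frac L2\|u-w\|^2.\tag{3}$$

At a point $x$ with $F(x)<\infty$, the Fréchet subdifferential $\hat\partial F(x)$ consists of all $\xi$ such that

$$F(u)\ge F(x)+\langle\xi,u-x\rangle-o(\|u-x\|)\quad\text{as }u\to x.$$

The limiting subdifferential $\partial F(x)$ consists of all limits of $\xi_j\in\hat\partial F(u_j)$ with $u_j\to x$ and $F(u_j)\to F(x)$. Constant sequences show that $\hat\partial F(x)\subseteq\partial F(x)$. The point $x$ is *critical* if $0\in\partial F(x)$.

### 2.2 KL Inequality

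The Kurdyka-Łojasiewicz (KL) property is used only in Theorem 3.

**Definition 1.** *Let $C>0$ and $\theta\in(0,1]$. We say that $F$ has the KL property with desingularising function $\frac C\theta t^\theta$ if, for each $\bar u$ with $\partial F(\bar u)\neq\emptyset$, there is $\varepsilon>0$ such that*

$$C\,(F(u)-F(\bar u))^{\theta-1}\operatorname{dist}(0,\partial F(u))\ge1\tag{4}$$

*whenever $\|u-\bar u\|<\varepsilon$ and $F(\bar u)<F(u)<F(\bar u)+\varepsilon$.*

### 2.3 Review of the Proximal Gradient Step

For $\alpha>0$, let $\operatorname{prox}_{\alpha g}(x)=\operatorname{argmin}_u\{g(u)+\frac1{2\alpha}\|u-x\|^2\}$ and $T_\alpha(w)=\operatorname{prox}_{\alpha g}(w-\alpha\nabla f(w))$. Expanding the square shows that $T_\alpha(w)$ is the set of minimizers in $u$ of

$$Q_\alpha(u,w)=f(w)+\langle\nabla f(w),u-w\rangle+\frac1{2\alpha}\|u-w\|^2+g(u).\tag{5}$$

Put $m_\alpha=\frac1{2\alpha}-\frac L2$ and $M_\alpha=\frac1{2\alpha}+\frac L2$. By (3),

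$$F(u)+m_\alpha\|u-w\|^2\le Q_\alpha(u,w)\le F(u)+M_\alpha\|u-w\|^2.\tag{6}$$

Hence every $p\in T_\alpha(w)$ satisfies

$$F(p)+m_\alpha\|p-w\|^2\le F(u)+M_\alpha\|u-w\|^2\quad\text{for all }u.\tag{7}$$

When $\alpha\le1/L$ we have $m_\alpha\ge0$. Then $Q_\alpha(\cdot,w)$ is proper, lsc and coercive, so $T_\alpha(w)$ is nonempty.

## 3 Convergence of APGs for Nonconvex Programs

We now recall the two algorithms of [3] and prove their convergence. Stepsizes are fixed in this section. Line search and the proofs of the two rate results are given in the Supplementary Material below.

### 3.1 Monotone APG

**Algorithm 1** (Monotone APG [3]). Start from $z_1=x_1=x_0$, $t_0=0$, $t_1=1$. For $k=1,2,\dots$, compute

$$y_k=x_k+\frac{t_{k-1}}{t_k}(z_k-x_k)+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),\tag{8}$$

$$z_{k+1}\in T_{\alpha_y}(y_k),\tag{9}$$

$$v_{k+1}\in T_{\alpha_x}(x_k),\tag{10}$$

$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\tag{11}$$

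$$x_{k+1}=\begin{cases}z_{k+1},&\text{if }F(z_{k+1})\le F(v_{k+1}),\\ v_{k+1},&\text{otherwise.}\end{cases}\tag{12}$$

The following is the main theorem. In [3] the stepsizes are strictly below $1/L$.

**Theorem 1.** *Under the assumptions of Section 2.1, let $0<\alpha_x,\alpha_y\le1/L$. Then the sequences $\{x_k\}$ and $\{v_k\}$ of Algorithm 1 are bounded, and $F(x_k)$ decreases to a finite limit $F^*$. Every accumulation point $x^*$ of $\{x_k\}$ satisfies*

$$F(x^*)\le F^*\le F(u)+M_{\alpha_x}\|u-x^*\|^2\quad\text{for all }u.\tag{13}$$

*In particular, $F(x^*)=F^*$ and $0\in\hat\partial F(x^*)\subseteq\partial F(x^*)$.*

**Proof.** By (12), (7) and $m_{\alpha_x}\ge0$,

$$F(x_{k+1})\le F(v_{k+1})\le F(u)+M_{\alpha_x}\|u-x_k\|^2\quad\text{for all }u.\tag{14}$$

Thus $F(v_2)<\infty$, and the choice $u=x_k$ gives $F(x_{k+1})\le F(v_{k+1})\le F(x_k)$. By coercivity, both sequences are bounded and $F(x_k)$ decreases to a finite $F^*$.

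Let $x_{k_j}\to x^*$. Lower semicontinuity gives the first inequality in (13). Letting $k=k_j\to\infty$ in (14), with $u$ fixed, gives the second. Taking $u=x^*$ in (13) yields $F(x^*)=F^*$. Finally, (13) gives $F(u)\ge F(x^*)-M_{\alpha_x}\|u-x^*\|^2$, so $0\in\hat\partial F(x^*)$ by definition. ∎

The proof does not involve $y_k$ or $t_k$, so $z_{k+1}$ may be any candidate point. The extrapolation matters for the accelerated rate in the convex case.

**Theorem 2.** *Let $f$ and $g$ be convex, let $0<\alpha_y\le1/L$, and let $x^*$ minimize $F$. Coercivity is not required. Then, for all $N\ge1$,*

$$F(x_{N+1})-F(x^*)\le\frac{2\|x_0-x^*\|^2}{\alpha_y(N+1)^2}.\tag{15}$$

### 3.2 Convergence Rate under the KL Assumption

To apply (4), one must know that $F$ equals $F^*$ at every accumulation point. For a discontinuous $F$, monotonicity alone does not imply this, but Theorem 1 supplies it. The hypothesis of the next theorem is worded in [3] in terms of $f$ and $g$. The proof there applies the KL inequality to $F$, and we state it accordingly.

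**Theorem 3.** *In Theorem 1, let $\alpha_x<1/L$ and let $F$ have the KL property with desingularising function $\frac C\theta t^\theta$. Put $r_k=F(v_k)-F^*$ and $d_1=(\frac1{\alpha_x}+L)^2/m_{\alpha_x}$. Then $0\le F(x_k)-F^*\le r_k$ for $k\ge2$, and there is $k_0$ such that for all $k>k_0$:*

1. *If $\theta=1$, then $r_k=0$ and $v_{k+1}=x_k$.*
2. *If $\theta\in[\frac12,1)$, then $r_k\le\left(\dfrac{d_1C^2}{1+d_1C^2}\right)^{k-k_0}r_{k_0}$.*
3. *If $\theta\in(0,\frac12)$, then $r_k\le\left(\dfrac{2d_1C^2}{(1-2\theta)(k-k_0)}\right)^{\frac1{1-2\theta}}$.*

The third bound in [3] has $C/d_2$ in place of $2d_1C^2$, with a constant $d_2\le1/(2d_1C)$. It therefore follows from the one above.

### 3.3 Nonmonotone APG

The second algorithm computes the monitor only when $z_{k+1}$ fails a test. The reference value $c_k$ in this test is the weighted average of past objective values introduced by Zhang and Hager [9].

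**Algorithm 2** (Nonmonotone APG [3]). Initialize as in Algorithm 1, with $\eta\in[0,1)$, $\delta>0$, $q_1=1$ and $c_1=F(x_1)<\infty$. At iteration $k$, compute (8) and (9). If

$$F(z_{k+1})\le c_k-\delta\|z_{k+1}-y_k\|^2,\tag{16}$$

set $x_{k+1}=z_{k+1}$. Otherwise use (10) and (12). Then apply (11) and

$$q_{k+1}=\eta q_k+1,\qquad c_{k+1}=\Big(1-\frac1{q_{k+1}}\Big)c_k+\frac1{q_{k+1}}F(x_{k+1}).\tag{17}$$

Let $\Omega_1$ be the set of $k$ at which (16) holds, and let $\Omega_2$ be its complement. We treat both kinds of iteration at once by writing

$$(w_k,p_k)=\begin{cases}(y_k,x_{k+1}),&k\in\Omega_1,\\(x_k,v_{k+1}),&k\in\Omega_2.\end{cases}$$

In either case $p_k$ is a PG step from $w_k$.

**Theorem 4.** *Under the assumptions of Section 2.1, let $0<\alpha_x,\alpha_y<1/L$. Then the sequences $\{x_k\}$, $\{w_k\}$ and $\{p_k\}$ of Algorithm 2 are bounded. Every accumulation point $p^*$ of $\{w_k\}$ or $\{p_k\}$ satisfies $0\in\hat\partial F(p^*)\subseteq\partial F(p^*)$. In particular:*

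1. *If $\Omega_1$ or $\Omega_2$ is finite, all accumulation points of $\{x_k\}$ are critical.*
2. *If both are infinite, all accumulation points of $\{x_{k+1}\}_{k\in\Omega_1}$, $\{y_k\}_{k\in\Omega_1}$, $\{v_{k+1}\}_{k\in\Omega_2}$ and $\{x_k\}_{k\in\Omega_2}$ are critical.*

**Proof.** Put $\sigma=\min\{\delta,m_{\alpha_x}\}>0$ and $M=\max\{M_{\alpha_x},M_{\alpha_y}\}$. Suppose that $F(x_k)\le c_k$, as is true for $k=1$. Then

$$F(x_{k+1})\le F(p_k)\le c_k-\sigma\|p_k-w_k\|^2.\tag{18}$$

This follows from (16) for $k\in\Omega_1$, and from (12) and (7) with $u=w=x_k$ for $k\in\Omega_2$. Since $1\le q_{k+1}\le1/(1-\eta)$, (17) gives

$$F(x_{k+1})\le c_{k+1}\le c_k-(1-\eta)\sigma\|p_k-w_k\|^2.\tag{19}$$

By induction, (18) and (19) hold for all $k$. Thus $c_k$ decreases and is bounded below by $\inf F$, so $p_k-w_k\to0$. The points $x_k$ and $p_k$ lie in the bounded set $\{F\le c_1\}$. Hence $\{w_k\}$ is bounded too, and it has the same accumulation points as $\{p_k\}$.

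Since $m_\alpha\ge-L/2$ for every $\alpha>0$, (7) gives

$$F(p_k)\le F(u)+M\|u-w_k\|^2+\frac L2\|p_k-w_k\|^2\quad\text{for all }u.\tag{20}$$

Along a subsequence with $p_k\to p^*$, lower semicontinuity turns (20) into $F(p^*)\le F(u)+M\|u-p^*\|^2$. So $0\in\hat\partial F(p^*)$.

The sequences in item 2 are subsequences of $\{p_k\}$ or $\{w_k\}$. In item 1, a tail of $\{x_k\}$ is a tail of $\{w_k\}$ or of $\{p_k\}$. ∎

Theorem 2 also holds for Algorithm 2, because its proof uses the selection rule only through $F(x_{k+1})\le F(z_{k+1})$.

## 4 Examples

We give two examples on the role of the stepsize in Theorem 1. Both have $n=1$, $f(x)=x^2/2$, $L=1$ and $x_0=1$.

**The residual need not vanish at $1/L$.** Let $g$ be the indicator function of $\{-1,1\}$, as in [8, Example 3.3], and let $\alpha_x=\alpha_y=1$. Then $T_1(w)=\{-1,1\}$ for every $w$. We may take $v_{k+1}=-x_k$, so that $|v_{k+1}-x_k|=2$ for all $k$. Thus Theorem 1 covers runs on which sufficient descent and the vanishing of the residual are both false. Its proof cannot rely on either, even implicitly.

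**The theorem fails above $1/L$.** Let $\alpha_x=\alpha_y=\alpha>1$ and $g(x)=(\frac12-\frac1\alpha)x^2$. Then $F(x)=(1-\frac1\alpha)x^2$ is coercive, and its only critical point is $0$. The derivative of $Q_\alpha(u,w)$ in $u$ is $(1-\frac1\alpha)(u+w)$, so $T_\alpha(w)=\{-w\}$.

We have $y_1=x_1=1$. Suppose that $x_k=\pm1$ and $y_k=\mu x_k$ with $\mu\ge1$. Then (12) gives $x_{k+1}=-x_k$, and $z_{k+1}=\mu x_{k+1}$. Since $t_k\ge1$, (8) gives $y_{k+1}=\mu'x_{k+1}$ with $\mu'\ge1$. By induction, $x_k$ alternates between the noncritical points $1$ and $-1$.

## 5 Conclusions

The main theorem of Li and Lin follows from one inequality between objective values. Evaluating it at the current iterate gives boundedness, and evaluating it at a fixed point and taking a limit gives criticality. The argument works for every lsc $g$ allowed in [3] and for the sharp range of stepsizes $(0,1/L]$. Together with the decrease of the reference values, the same bound on a PG step proves the convergence of nonmonotone APG.

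## Supplementary Material

### A. Proof of Theorem 2

We use the potential of [2], with the single comparison point familiar from [10, 11]. Write $\alpha=\alpha_y$. The function $Q_\alpha(\cdot,y_k)$ is $\frac1\alpha$-strongly convex and is minimized at $z_{k+1}$. It lies above $F$ by (6), and below $F+\frac1{2\alpha}\|\cdot-y_k\|^2$ by the convexity of $f$. Since $F(x_{k+1})\le F(z_{k+1})$,

$$F(x_{k+1})+\frac1{2\alpha}\|u-z_{k+1}\|^2\le F(u)+\frac1{2\alpha}\|u-y_k\|^2\quad\text{for all }u.\tag{21}$$

Put $e_k=F(x_k)-F(x^*)$ and $s_k=t_ky_k-(t_k-1)x_k$. By (8), $s_1=x_0$ and $s_{k+1}=t_kz_{k+1}-(t_k-1)x_k$. For $u=(1-\frac1{t_k})x_k+\frac1{t_k}x^*$ we therefore have

$$t_k(u-y_k)=x^*-s_k,\qquad t_k(u-z_{k+1})=x^*-s_{k+1}.$$

Subtract $F(x^*)$ from (21) and multiply by $t_k^2$. The convexity of $F$ and the identity $t_k^2-t_k=t_{k-1}^2$ give

$$t_k^2e_{k+1}+\frac1{2\alpha}\|x^*-s_{k+1}\|^2\le t_{k-1}^2e_k+\frac1{2\alpha}\|x^*-s_k\|^2.$$

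For $k=1$ we have $u=x^*$, and the term $t_0^2e_1$ is absent. Hence $t_N^2e_{N+1}\le\frac1{2\alpha}\|x^*-x_0\|^2$. By (11), $t_{k+1}\ge t_k+\frac12$, so $t_N\ge\frac{N+1}2$ and (15) follows. ∎

### B. Proof of Theorem 3

We follow the scheme of [12, 13, 3]. By the proof of Theorem 1, $F^*\le F(x_k)\le F(v_k)\le F(x_{k-1})$ for $k\ge2$. So $0\le F(x_k)-F^*\le r_k$, and $r_k$ decreases to $0$. For $k\ge3$, (7) with $u=w=x_{k-1}$ gives

$$m_{\alpha_x}\|v_k-x_{k-1}\|^2\le r_{k-1}-r_k.\tag{22}$$

If some $r_k$ is zero, all three claims follow at once. Assume that $r_k>0$ for all $k$.

The point $v_k$ minimizes $Q_{\alpha_x}(\cdot,x_{k-1})=F+h$, where $h$ is differentiable with

$$\nabla h(u)=\nabla f(x_{k-1})-\nabla f(u)+\frac1{\alpha_x}(u-x_{k-1}).$$

Thus $F(u)-F(v_k)\ge h(v_k)-h(u)$ for all $u$, and so $-\nabla h(v_k)\in\hat\partial F(v_k)$. With (22), this gives

$$\operatorname{dist}(0,\partial F(v_k))^2\le d_1(r_{k-1}-r_k).$$

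Next, $Cr_k^{\theta-1}\operatorname{dist}(0,\partial F(v_k))\ge1$ for all large $k$. Otherwise the points $v_k$ at which this fails have a subsequence converging to some $\bar u$. By (22), $\bar u$ is an accumulation point of $\{x_k\}$. By Theorem 1 it is critical and $F(\bar u)=F^*$, which contradicts (4). With $b=d_1C^2$, we obtain

$$r_k^{2-2\theta}\le b\,(r_{k-1}-r_k)\quad\text{for all large }k.\tag{23}$$

1. If $\theta=1$, then (23) contradicts $r_k\to0$. So some $r_k$ is zero.

2. If $\theta\in[\frac12,1)$, then eventually $r_k\le r_k^{2-2\theta}$, and (23) gives $r_k\le\frac b{1+b}r_{k-1}$.

3. If $\theta\in(0,\frac12)$, put $s=1-2\theta$. By (23), $r_{k-1}\ge r_k(1+r_k^s/b)$, so

$$r_k^{-s}-r_{k-1}^{-s}\ge\frac{1-(1+r_k^s/b)^{-s}}{r_k^s}\longrightarrow\frac sb.$$

The left side is therefore at least $\frac s{2b}$ for all $k$ beyond some $k_0$. Summing gives $r_k^{-s}\ge\frac{s(k-k_0)}{2b}$, as required. ∎

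### C. Backtracking Line Search

In the line search versions of [3], a trial stepsize is multiplied by $\rho\in(0,1)$ until the PG step $p$ from $w$ satisfies

$$F(p)\le R-\delta\|p-w\|^2.\tag{24}$$

Monotone APG uses $R=F(w)$. Nonmonotone APG uses $R=\max\{F(y_k),c_k\}$ for $z_{k+1}$ and $R=c_k$ for $v_{k+1}$. A trial with $T_\alpha(w)=\emptyset$ counts as a failure.

We take the initial trial stepsizes to be at least some $\underline\alpha>0$. The argument of [3] needs this too, since it multiplies the residual by $1/\alpha+L$. For a displacement $s$ with gradient difference $r$, the Barzilai-Borwein value $|s^Ts/s^Tr|$ is at least $1/L$ whenever it is defined. The alternative $|s^Tr/r^Tr|$ can vanish for nonconvex $f$ and needs the usual safeguard.

**Corollary 1.** *With this line search, the boundedness and criticality conclusions of Theorems 1 and 4 remain valid.*

**Proof.** If $R\ge F(w)$, then (7) with $u=w$ shows that (24) holds for every $\alpha\le1/(L+2\delta)$. Such a search therefore stops, at a stepsize no smaller than $\alpha'=\min\{\underline\alpha,\rho/(L+2\delta)\}$.

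For nonmonotone APG, the induction hypothesis $F(x_k)\le c_k$ ensures $R\ge F(w)$, and the tests give (18) with $\sigma=\delta$. The proof of Theorem 4 then applies with $M=M_{\alpha'}$. For monotone APG, the same proof applies with $\eta=0$, $c_k=F(x_k)$ and $(w_k,p_k)=(x_k,v_{k+1})$ for all $k$. ∎
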